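# A Short Proof of Linear Time Singular Haplotype Reconstruction under Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Fu, Schweller, Yang, Zhao and Zhu showed that two sufficiently dissimilar haplotypes can be recovered from SNP fragments with independent errors and holes, with high probability, in linear time and without knowledge of the error rates. We give a short proof of this theorem that consists of two applications of Hoeffding's inequality. The hypothesis is weaker than theirs, the failure bound is smaller, and the algorithm is deterministic. Their theorem for a known error rate also follows when the two error rates sum to at most $1-1/\sqrt2$. That theorem assumes small rates without giving a bound, and we show that some bound is necessary.

## 1. Introduction

The two copies of a human chromosome agree at almost every site. A *haplotype* records the letters that one copy carries at the variable sites known as Single Nucleotide Polymorphisms (SNPs). Sequencing produces fragments with wrong and missing letters, and does not reveal which copy a fragment came from. The singular haplotype reconstruction problem is to recover both haplotypes from these fragments.

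Chen et al. [3] introduced a probabilistic model for the problem and gave three linear time algorithms. Their main result, Theorem 8, covers the case in which no parameter is known. Its algorithm repeatedly samples two seed fragments, groups the fragments around them, scores the grouping, and takes majority votes in the best grouping found. The analysis uses two Chernoff bounds, four further lemmas and three claims. We know of no later simplification of it.

Our algorithm is made of known parts. Grouping by the nearer seed and voting are as in [3]. Choosing the second seed as far as possible from the first is the rule of Gonzalez [5]. Dasgupta and Schulman [4] used this rule for Gaussian mixtures. Barbu, Wu and Wu [2] combined it with concentration of pairwise distances to learn binary templates, with one common error rate and no holes. Distant fragments also serve as seeds in the haplotyping heuristic of [7]. The separation property that we verify is of a kind that is standard in clustering (see, e.g., [1]).

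In this paper, we prove Theorem 8 of [3] at full strength with two simplifications. First, taking the farthest fragment removes the sampling, the score and the comparison of trials. Second, we treat the difference of two distances between fragments as a single sum over the columns. This replaces the separate counts of errors and holes in each fragment, which [3] makes both over all sites and over the sites where the haplotypes differ. Grouping and voting then both reduce to showing that a sum with positive mean is positive.

Section 4 contains the proof, and Section 5 compares its hypothesis and bound with those of [3]. Section 6, which the main result does not need, applies the same argument to the two sampling algorithms of [3].

## 2. The Probabilistic Model

Haplotypes are sequences in $\{A,B\}^m$. Fragments are sequences in $\{A,B,-\}^m$, where $-$ is a *hole*. Two sequences *conflict* at position $t$ if one has $A$ there and the other has $B$. Their *distance* is
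$$\mathit{diff}(x,y)=\frac{|\{t : x \text{ and } y \text{ conflict at } t\}|}{m}.$$
For a collection $\Gamma$ of fragments, the haplotype $\mathit{vote}(\Gamma)$ has $A$ at each position where $\Gamma$ shows more $A$'s than $B$'s, and $B$ elsewhere.

**The Reconstruction Problem ([3]).** Let $G_1,G_2$ be unknown haplotypes with $\mathit{diff}(G_1,G_2)\ge\beta$. In particular, $\beta\le1$. The rows of a random $n\times m$ matrix $M$ fall into two fixed, unknown *classes* $N_1,N_2$ of sizes $n_1,n_2$, where $n_1+n_2=n$. Entry $t$ of a row in $N_i$ is

- *wrong*, meaning the letter opposite to $G_i[t]$, with probability at most $\alpha_1$;
- a hole with probability at most $\alpha_2$;
- *correct*, meaning equal to $G_i[t]$, otherwise.

The entries are independent but need not be identically distributed. An algorithm *succeeds* if it outputs $G_1,G_2$ in either order.

Independence is implicit in the definition in [3], and is invoked there in the proofs of Lemmas 3 and 6. Throughout, we write
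$$q=1-\alpha_1-\alpha_2,$$
so that each entry is correct with probability at least $q$.

## 3. A Technical Lemma

The only outside result we use is Hoeffding's inequality, in the following form.

**Lemma 1.** ([6, Theorem 2]) *Let $\epsilon>0$, and let $X$ be a sum of $k$ independent random variables with values in $[-1,1]$. If $\mathrm{E}X\ge2\epsilon k$, then $\Pr(X\le0)\le e^{-2\epsilon^2k}$.*

## 4. When No Parameter Is Known

**Theorem 2.** *In the model of Section 2, assume that $q>0$, $\epsilon>0$ and*
$$\beta q^2\ge2(\alpha_1+\epsilon).\tag{1}$$
*There is a deterministic $O(nm)$ time algorithm, whose only input is $M$, that succeeds with probability at least*
$$P=1-ne^{-\epsilon^2m/2}-me^{-2\epsilon^2n_1}-me^{-2\epsilon^2n_2}.$$

**Proof:** We may assume that both classes are nonempty, since otherwise $P\le0$. The algorithm is as follows.

> **Algorithm SHR-Far**
>
> Input: an $n\times m$ fragment matrix $M$.
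>
> Output: two haplotypes.
>
> 1. Let $r_1$ be the first row, and let $r_2$ be the earliest row at maximum distance from $r_1$.
> 2. Put each row $r$ into $\Gamma_1$ if $\mathit{diff}(r,r_1)\le\mathit{diff}(r,r_2)$, and into $\Gamma_2$ otherwise.
> 3. Return $\mathit{vote}(\Gamma_1)$ and $\mathit{vote}(\Gamma_2)$.
>
> **End of Algorithm**

**Claim 1.** Except with probability at most $ne^{-\epsilon^2m/2}$, every distance within a class is smaller than every distance between the classes.

Fix rows $x,y$ from different classes and rows $z,w$ from a common class. The four rows need not be distinct. Put
$$X=\sum_{t=1}^m\Big(\mathbf 1[x,y\text{ conflict at }t]-\mathbf 1[z,w\text{ conflict at }t]\Big).$$
The terms lie in $[-1,1]$, and they are independent because they depend on different columns.

At each of the at least $\beta m$ positions where $G_1$ and $G_2$ differ, $x$ and $y$ conflict if both entries are correct. This has probability at least $q^2$. At any position, $z$ and $w$ conflict only if one of their entries is wrong. This has probability at most $2\alpha_1$. Hence $\mathrm EX\ge(\beta q^2-2\alpha_1)m\ge2\epsilon m$, and Lemma 1 gives
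$$\Pr\big(\mathit{diff}(x,y)\le\mathit{diff}(z,w)\big)=\Pr(X\le0)\le e^{-2\epsilon^2m}.$$
The probability $p$ that this happens for some choice of the four rows is at most $n^4e^{-2\epsilon^2m}$. As $p\le1$, we get $p\le p^{1/4}\le ne^{-\epsilon^2m/2}$, which proves Claim 1.

**Claim 2.** For each $i$, we have $\mathit{vote}(N_i)=G_i$ except with probability at most $me^{-2\epsilon^2n_i}$.

Fix a column. Give each of its $n_i$ entries from $N_i$ the value $1$ if correct, $-1$ if wrong and $0$ if a hole. These values are independent, and each has mean at least $q-\alpha_1\ge\beta q^2-2\alpha_1\ge2\epsilon$. The vote in this column is correct whenever their sum is positive. Lemma 1 and a union bound over the $m$ columns prove Claim 2.

With probability at least $P$, the conclusions of both claims hold, the second for $i=1$ and $i=2$. By Claim 1, the farthest row $r_2$ then lies in the class that does not contain $r_1$, and every row is strictly nearer to the seed from its own class. Thus $\Gamma_1,\Gamma_2$ are the two classes. By Claim 2, their votes are the two haplotypes.

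Each of the three steps takes $O(nm)$ time. ∎

## 5. When the Original Conditions Are Assumed

Theorems 7, 8 and 9 of [3] each assert that an algorithm exists with a given running time and success probability. Let $u\ge1$ be an integer, and put
$$\gamma=\frac{n_1n_2}{n(n-1)},\qquad \eta=\frac{\min(n_1,n_2)}{2n},\qquad V=2me^{-\epsilon^2n_1/2}+2me^{-\epsilon^2n_2/2}.$$
All three theorems also assume $0<2\alpha_1+\alpha_2-\epsilon<1$, which we do not need.

**Corollary 3.** *In the model of Section 2, let $\alpha_1,\alpha_2,\beta,\epsilon>0$. The $O(nm)$ time algorithm SHR-Far has the following guarantees.*

*(a) (Theorem 8 of [3].) If $2\alpha_1+2\alpha_2+2\epsilon<1$ and $\beta(1-2\alpha_1-2\alpha_2-2\epsilon)>2(\alpha_1+\epsilon)$, it succeeds with probability at least*
$$1-(1-\gamma)^u-4ne^{-\epsilon^2\beta m/3}-V.$$

*(b) (Theorem 9 of [3].) The same bound holds if, in addition to the conditions of (a), $\eta\beta(1-2\alpha_1-2\alpha_2-2\epsilon)>2(\alpha_1+\epsilon)$.*

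*(c) (Theorem 7 of [3], with "small" quantified.) If $4(\alpha_1+\epsilon)<\beta$ and $\alpha_1+\alpha_2\le1-1/\sqrt2\approx0.293$, it succeeds with probability at least*
$$1-2ne^{-\epsilon^2m/3}-V.$$

**Proof:** In (a) and (b) we have $q>0$ and $q^2\ge1-2\alpha_1-2\alpha_2$. In (c) we have $q>0$ and $q^2\ge1/2$. So (1) holds in each case. Since $\beta\le1$, a term-by-term comparison shows that $P$ is at least the stated bound. ∎

Parts (a) and (b) add no restriction to the statements in [3]. Part (c) gives a numerical meaning to the requirement in [3] that the constants be small.

Some such bound is necessary. The values $\alpha_1=0.01$, $\alpha_2=1$, $\epsilon=0.1$, $\beta=0.5$ satisfy the explicit inequalities of Theorem 7, and they allow a matrix consisting entirely of holes. Such a matrix carries no information about the haplotypes, yet the claimed success probability tends to $1$ as $m=n_1=n_2\to\infty$. The proof in [3] overlooks this because it uses the triangle inequality for $\mathit{diff}$, which fails for the one-letter sequences $A$, $-$, $B$.

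In fact, the algorithm given in [3] for Theorem 7 can already fail at $\alpha_2=0.3$. It groups together all rows within distance $2(\alpha_1+\epsilon)$ of one seed. Take $\alpha_1=\epsilon=0.01$ and $\mathit{diff}(G_1,G_2)=\beta=0.081$, with no wrong entries and with holes of probability exactly $0.3$. Rows of different classes have expected distance $0.081\cdot0.7^2$, which is below the threshold $0.04$. By Hoeffding's inequality, as $m=n_1=n_2\to\infty$, all rows fall into one group with probability tending to $1$.

## 6. Keeping the Random Seeds

The same two claims also justify the algorithms that [3] uses for Theorems 8 and 9. Both algorithms run $u$ independent trials. A trial picks two random rows as seeds and assigns every row to a nearest seed. SHR-Two scores a trial by the largest distance from a row to its seed. SHR-Three sums these distances within each group and takes the larger sum. Both apply $\mathit{vote}$ to the groups of a trial with the lowest score.

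**Theorem 4.** *SHR-Two, under the conditions of Corollary 3(a), and SHR-Three, under those of Corollary 3(b), run in $O(umn)$ time and succeed with probability at least $P-(1-\gamma)^u$.*

**Proof:** As before, (1) holds and we may assume that both classes are nonempty. Call a trial *mixed* if its seeds lie in different classes. This has probability at least $2n_1n_2/n^2\ge\gamma$, so some trial is mixed except with probability at most $(1-\gamma)^u$.

Let $d$ be the largest distance within a class and $D$ the smallest distance between the classes. If $d<D$, every mixed trial finds the true classes. By Claim 2, it remains to show that, except with probability at most $ne^{-\epsilon^2m/2}$, we have $d<D$ and every mixed trial scores lower than every unmixed trial.

For SHR-Two, a mixed trial scores at most $d$ when $d<D$, and an unmixed trial scores at least $D$. So Claim 1 suffices.

For SHR-Three, a mixed trial scores at most $nd$ when $d<D$. An unmixed trial scores at least $\eta nD$, because one of its groups receives at least half of the class that has no seed. So it suffices to have $d<\eta D$. Multiply the first indicator in the proof of Claim 1 by $\eta$. The terms remain in $[-1,1]$, and the mean of their sum is at least $(\eta\beta q^2-2\alpha_1)m\ge2\epsilon m$. That proof therefore gives $d<\eta D$ with the same failure bound.

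Each trial takes $O(nm)$ time, as does the final vote. ∎
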